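# Posterior Sampling with a Gaussian Process Value Prior Can Be Doubly Exponentially Slow in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Chen and Wang (2018) proposed exploring continuous environments by posterior sampling, assuming only that the optimal values form a Gaussian process (GP). We study what this assumption guarantees for Matérn priors on $Q^*$ in state dimension $D$. With deterministic transitions, exact posterior sampling reaches average Bayesian regret $\varepsilon$ in $\varepsilon^{-O(D)}$ episodes. With stochastic transitions it can need $\varepsilon^{-2^{\Omega(D)}}$ episodes, under one fixed prior with horizon two. Yet $\tilde O(\varepsilon^{-(D+3)})$ space-filling demonstrations of any quality always remove the difficulty. The lower bound embeds a Reed–Muller code in the process at several scales, so that the fine scales cancel the information leaked by the coarse one.

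## 1 Introduction

Posterior sampling is a standard way to explore in reinforcement learning (RL). The agent draws one plausible environment and follows its optimal policy for a whole episode. In continuous spaces, its guarantees usually rest on a model of the transitions. Fan, Chen and Wang (2018) asked for a model-free guarantee, resting only on a GP hypothesis about the values. They also argued that various demonstrations, including failed ones, make posterior sampling more efficient.

Their analysis treats the agent's draw as an exact posterior sample. It claims a square-root regret bound for deterministic transitions and leaves regret under stochastic transitions open. We do not use the deterministic claim, because its proof assigns mean zero to a term whose mean is the Bayesian regret itself.

Does a GP hypothesis on the values suffice? One would expect so. A smooth $Q^*$ is described to accuracy $\varepsilon$ by $\varepsilon^{-O(D)}$ numbers, and posterior sampling is minimax optimal in tabular problems. We show that the answer depends on the transitions. Our contributions are:

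- For deterministic transitions, posterior sampling needs $\tilde O(\varepsilon^{-(2D+3)})$ episodes (Theorem 1).
- **For stochastic transitions, it can need $\varepsilon^{-2^{\Omega(D)}}$ episodes** (Theorem 2, the main result). The prior is correct, inference is exact, and the agent knows the transitions.
- It never needs more than $\exp(O(\varepsilon^{-(D+2)}))$ episodes (Theorem 3).
- After $\tilde O(\varepsilon^{-(D+3)})$ space-filling demonstrations, every episode has expected regret at most $\varepsilon$ (Theorem 4).

These counts are for a fixed horizon. Optimistic Q-learning needs only $\tilde O(\varepsilon^{-(D+3)})$ episodes under the same hypothesis (Section 4), so the slowness belongs to the algorithm. For the Matérn-$3/2$ kernel and $D=79$, its exponent is $82$, while that of posterior sampling can be at least $184756$.

## 2 Related Work

Osband, Russo and Van Roy (2013) began the regret analysis of posterior sampling for RL. Osband and Van Roy (2017) showed that it matches the guarantees of optimistic algorithms analyzed by the standard confidence-set argument. Goo and Hong (2026) proved minimax optimality under arbitrary priors in tabular and linear mixture models. Fan and Ming (2021) and Flynn et al. (2026) put GP priors on the dynamics. Dann et al. (2021) analyzed a model-free variant under Bellman completeness. None of these results covers an assumption on $Q^*$ alone.

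Optimistic Q-learning (Jin et al., 2018) does work with a Lipschitz or approximately aggregated $Q^*$ (Sinclair, Banerjee and Yu, 2019; Dong, Van Roy and Zhou, 2019). Section 4 adapts their argument and is not new.

Thompson sampling is known to ignore informative actions (Russo and Van Roy, 2018). The closest lower bound we know is Proposition 3.4 of Foster et al. (2022), where frequentist posterior sampling has regret of order at least $\min(S,2^{\Omega(H)})$ on a class with $S$ states. In our result the spaces, kernel, horizon and prior are fixed, and the exponent of the regret deteriorates.

Hiding the truth behind uninformative rewards follows Weisz, Amortila and Szepesvári (2021). Lemma 2 combines two classical tools: restricting Reed–Muller codewords to lines, and the Catalan series that turns an approximate idempotent into an exact one. It is related in spirit to Bourgain's (1992) lower bound for the uniform approximation property of $L^p$.

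Hao et al. (2023) showed that competent demonstrators help Thompson sampling. Our demonstrators need no competence.

## 3 Theoretical Analysis

We first show that posterior samples fit past temporal differences. We then treat deterministic and non-deterministic Markov decision processes (MDPs), and finally demonstrations.

### 3.1 Temporal differences under the GP hypothesis

States lie in $\mathcal S=[0,1]^D$. The action set $\mathcal A$ is $[0,1]$ or $\{0,1\}$. An MDP has horizon $H$, an initial distribution, transitions $P_h$ and mean rewards $r_h$. Observed rewards carry independent $\mathcal N(0,1)$ noise.

Write $V_h(s)=\max_aQ_h(s,a)$, with $Q_{H+1}=0$. Given the transitions, $Q$ is the optimal action-value function exactly when

$$r_h=Q_h-P_hV_{h+1}.\tag{1}$$

Fix a centered Matérn process $f$ on $[0,1]^{D+1}$ with smoothness $\nu>1$.

**GP hypothesis.** The true MDP $M^*$ has a prior $\phi$ under which $Q^*_1,\dots,Q^*_H$ are independent copies of $f$, restricted to $\mathcal S\times\mathcal A$.

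The transitions and initial distribution are unrestricted and may be correlated with $Q^*$. Positive constants $c,C$ depend only on $D$ and the kernel. We use three standard facts (see Kanagawa et al., 2018; Bogachev, 1998).

- **(F1)** The reproducing kernel Hilbert space norm $\|\cdot\|_{\mathcal K}$ of a function on the cube is at most $C$ times the $L^2$-Sobolev norm of order $\tau=\nu+(D+1)/2$ of any extension to $\mathbb R^{D+1}$.
- **(F2)** $\mathbb P(\|f-g\|_\infty\le1)>0$ for every continuous $g$.
- **(F3)** The paths of $f$ are continuously differentiable. The norm $\|f\|_L$, the supremum norm plus the Lipschitz constant, has a sub-Gaussian tail.

The history $\mathcal H_k$ contains any demonstrations, all earlier episodes and samples, and the initial state of episode $k$. Posterior sampling draws $M^k\sim\phi(\cdot\mid\mathcal H_k)$ and acts greedily for its optimal values $Q^k$, with a fixed measurable tie-breaking rule. As in Osband et al. (2013),

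$$(M^k,\mathcal H_k)\ \text{ and }\ (M^*,\mathcal H_k)\ \text{ have the same law.}\tag{2}$$

The Bayesian regret over $K$ episodes is

$$\mathrm{BayesRegret}(K)=\mathbb E\sum_k\Big[V_1^*(s_{k1})-\sum_hR_{kh}\Big]=\mathbb E\sum_{k,h}\big[V_h^*(s_{kh})-Q_h^*(s_{kh},a_{kh})\big].$$

We call the nonnegative terms of the last sum *gaps*.

For a stage-$h$ transition $z=(s,a,R,s')$, put $\delta_z(Q)=Q_h(s,a)-R-V_{h+1}(s')$. Write $\delta_{kh}$ when $z$ comes from episode $k$. By (2) and telescoping,

$$\mathrm{BayesRegret}(K)=\sum_h\mathbb E\sum_k\delta_{kh}(Q^k).\tag{3}$$

By (1), (2) and (F3), each gap, each $\delta_{kh}(Q^k)$ and each $\delta_{kh}(Q^*)$ has second moment at most $C$. An event of probability $p$ therefore contributes at most $C\sqrt p$ to its expectation. We use this to discard rare events.

**Lemma 1 (Consistency of samples).** *Fix $h,k$ and $n\ge2$. Label at most $n$ stage-$h$ transitions in $\mathcal H_k$, using a fixed set of at most $n$ labels. Suppose the labelling can be computed from $\mathcal H_k$. Suppose also that, given $M^*$, each transition's label is determined before its reward and next state are drawn. Let $n_\gamma$ count the transitions with label $\gamma$.*

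*With probability at least $1-n^{-4}$, both $Q=Q^*$ and $Q=Q^k$ satisfy, for $\Lambda=C\log n$,*

$$\|Q_h\|_L,\ \|Q_{h+1}\|_L\le\Lambda,\qquad\Big|\sum_{z\text{ labelled }\gamma}\delta_z(Q)\Big|\le\Lambda\sqrt{n_\gamma}\quad\text{for all }\gamma.$$

*Proof.* By (F3), the two norms of $Q^*$ are at most $B=C\sqrt{\log n}$, except with probability $n^{-4}/4$. Given such an $M^*$, the $\delta_z(Q^*)$ are sub-Gaussian martingale differences with variance proxy $1+B^2$. Azuma's inequality and a union bound over labels and counts give the claim for $Q^*$, with total failure probability at most $n^{-4}/2$. The claim is a property of $(Q,\mathcal H_k)$, so (2) transfers it to $Q^k$. ∎

### 3.2 Bayesian regret of posterior sampling

#### 3.2.1 Deterministic MDP

**Theorem 1.** *Under the GP hypothesis, if the transitions are almost surely deterministic, then*

$$\mathrm{BayesRegret}(K)\le CH\,K^{1-\frac1{2D+3}}\log(2K).$$

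*Proof.* Fix $h$ and take grids of side $\varepsilon=1/\lceil K^{1/(2D+3)}\rceil$. Label a transition by the cells of $(s,a)$ and $s'$. There are $J\le\varepsilon^{-(2D+1)}$ labels. This labelling is allowed because $M^*,s,a$ determine $s'$. Apply Lemma 1 for every $k\le K$, with $n=K+J$.

The difference

$$e_k(s,a,s')=\delta_z(Q^k)-\delta_z(Q^*)=(Q_h^k-Q_h^*)(s,a)-(V^k_{h+1}-V^*_{h+1})(s')\tag{4}$$

is bounded by $4\Lambda$ and varies by at most $C\Lambda\varepsilon$ within a label. Its average over $n_\gamma\ge1$ earlier transitions with label $\gamma$ is at most $2\Lambda/\sqrt{n_\gamma}$. Its value at the current transition is thus at most

$$C\Lambda\varepsilon+\frac{4\Lambda}{\sqrt{\max(1,n_\gamma)}}.$$

Summing over $k$ gives $C\Lambda(\varepsilon K+\sqrt{JK})$. Since $\mathbb E\,\delta_{kh}(Q^*)=0$, equation (3) completes the proof. ∎

#### 3.2.2 Non-deterministic MDP

With stochastic transitions, a reward constrains only an average of next-state values. This changes the rate drastically.

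**Theorem 2.** *Let $m\ge2$ be an integer with $D\ge1+(3m+1)(\nu+1)$, and put $\kappa=\binom{2m}m\ge2^m$.*

*(a) For $\mathcal A=[0,1]$ and $H=2$, there is a prior satisfying the GP hypothesis under which posterior sampling has expected regret at least $ck^{-1/\kappa}$ in every episode $k$. Hence*

$$\mathrm{BayesRegret}(K)\ge cK^{1-1/\kappa}\quad\text{for all }K.$$

*(b) For $\mathcal A=\{0,1\}$, every $K$ and every $H\ge C\log(2K)$, some prior satisfying the GP hypothesis gives $\mathrm{BayesRegret}(K)\ge cK^{1-1/\kappa}$.*

Average regret $\varepsilon$ in (a) thus requires $c\,\varepsilon^{-\kappa}$ episodes, and the largest admissible $m$ gives $\kappa=2^{\Omega(D)}$.

The plan is to build $N$ candidate MDPs so that following a wrong candidate costs about $\Delta$ and reveals only that it is wrong. Giving each candidate its own bump of height $\Delta$ allows only $N=\Delta^{-O(D)}$. Sharing bumps through a code allows many more, but the reward then reveals the overlap between the sampled and true codewords. We cancel this leak with smaller, more numerous bumps.

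*Proof.* Throughout, $q$ is a sufficiently large power of two. Let $\mathcal C$ be the set of polynomials over $\mathbb F_q$ in $m$ variables of total degree at most $m$. It has $N=q^\kappa$ elements. A *test* is a function $b:\mathcal C\to\{0,1\}$.

**Step 1: cancelling the leak.**

**Lemma 2 (Multiscale inequality test).** *There are indexed families of tests $\mathcal B_0,\dots,\mathcal B_\kappa$, with $|\mathcal B_0|=q^{m+1}$ and $|\mathcal B_t|=(mq^{3m+1})^t$ for $t\ge1$, and weights $\omega_j(b)\ge0$ for $j\in\mathcal C$, such that:*

1. *$\omega_j(b)>0$ implies $b(j)=0$;*
2. *$\sum_{b\in\mathcal B_t}\omega_j(b)\le(4m^2/q)^t$;*
3. *$1-1/N\le\sum_b\omega_j(b)\,b(i)\le1$ whenever $i\ne j$.*

*Proof.* Let $G$ be the fraction of points of $\mathbb F_q^m$ at which $i$ and $j$ agree. For $i\ne j$, the Schwartz–Zippel lemma gives $G\le m/q<1/2$. With $\mathrm{Cat}_t$ the Catalan numbers,

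$$\sum_{t\ge1}\mathrm{Cat}_{t-1}w^t=\frac{1-\sqrt{1-4w}}2\qquad(0\le w\le1/4).$$

Taking $w=G(1-G)$ yields

$$1=(1-G)+\sum_{t\ge1}\mathrm{Cat}_{t-1}\big(G(1-G)\big)^t.\tag{5}$$

Since $\mathrm{Cat}_{t-1}\le4^t$, the terms with $t>\kappa$ sum to at most $2(4m/q)^{\kappa+1}\le1/N$. It remains to express the other terms through tests.

Let $\mathcal B_0$ consist of the tests $\mathbf 1\{i(x)\ne v\}$, for $x\in\mathbb F_q^m$ and $v\in\mathbb F_q$. Give weight $q^{-m}$ to those with $v=j(x)$, and zero to the rest. Their weighted sum is $1-G$.

Next, choose $x,y\in\mathbb F_q^m$ independently and uniformly. Let $X$ count the $u\in\mathbb F_q$ with $i(x+uy)=j(x+uy)$. The difference is a polynomial of degree at most $m$ in $u$, so $X\in\{0,\dots,m\}\cup\{q\}$. For $u\ne u'$, the points $x+uy$ and $x+u'y$ are independent and uniform. Hence

$$G(1-G)=\frac{\mathbb E[X(q-X)]}{q(q-1)}=\sum_{r=1}^m\frac{r(q-r)}{q(q-1)}\,\mathbb P(X=r).\tag{6}$$

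A *line test* is specified by $x$, $y$, a univariate polynomial $v$ of degree at most $m$, and $r\in\{1,\dots,m\}$. It asks whether $i(x+uy)=v(u)$ for exactly $r$ values of $u$. There are $mq^{3m+1}$ line tests.

Equation (6) is a nonnegative combination of the line tests with $v(u)=j(x+uy)$. Its total weight is at most $m^2/q$. Each of these tests vanishes at $j$, because $r<q$.

Let $\mathcal B_t$ consist of the products of ordered $t$-tuples of line tests. Raising (6) to the power $t$ and multiplying by $\mathrm{Cat}_{t-1}$ gives the required weights. ∎

**Step 2: placing the tests inside the GP.**

**Lemma 3 (Splitting a GP).** *Suppose finitely many functions $\psi_\beta$ satisfy $\|\sum_\beta\alpha_\beta\psi_\beta\|_{\mathcal K}^2\le\sum_\beta\alpha_\beta^2$ for all $\alpha$. Then, on an extended probability space,*

$$f=Z+\sum_\beta\xi_\beta\psi_\beta,$$

*where $\xi$ is a standard Gaussian vector independent of $Z$.*

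*Proof.* Let $\zeta_\beta$ be the variable in the closed linear span of $f$ with $\mathrm{Cov}(\zeta_\beta,f(\cdot))=\psi_\beta$. The covariance of $\zeta$ is the Gram matrix $\Gamma$ of the $\psi_\beta$, and $\Gamma\preceq\mathrm{Id}$. Add an independent $\mathcal N(0,\mathrm{Id}-\Gamma)$ vector to obtain $\xi$. Then $Z=f-\sum_\beta\xi_\beta\psi_\beta$ and $\xi$ are jointly Gaussian and uncorrelated. ∎

**Lemma 4 (The last stage).** *There are jointly defined random functions $Q^{(i)}$, $i\in\mathcal C$, each with the law of $f$, and a number $\Delta=c_0q^{-1/2}\le1$ with the following property. On an event of probability at least $c$, there are distributions $p_j$ on $\mathcal S$ such that:*

1. *if $s$ is in the support of $p_j$ and $a$ is greedy for $Q^{(j)}$ at $s$, then $Q^{(i)}(s,a)=V^{(j)}(s)$ for every $i$;*
2. *$\Delta(1-1/N)\le\mathbb E_{s\sim p_j}[V^{(i)}(s)-V^{(j)}(s)]\le\Delta$ for $i\ne j$.*

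*Here $c_0>0$ depends only on $m$, and either action set is allowed.*

*Proof.* Write $s=(u,x)$ with $u\in[0,1]$ and $x\in[0,1]^{D-1}$. For $0\le t\le\kappa$ and a constant $C_0$ chosen below, set

$$\lambda_t=q^{-t-1/2},\qquad\rho_t=(C_0\lambda_t)^{1/(\nu+1)}.$$

Divide the $x$-cube into $\kappa+1$ equal slabs. The number of disjoint open balls of radius $\rho_t$ that fit in slab $t$ is at least

$$c\rho_t^{-(D-1)}\ge c\,q^{(3m+1)(t+1/2)}.$$

For large $q$ this exceeds $\lceil q^{1/4}\rceil|\mathcal B_t|$. At $t=0$ we use $m\ge2$. Give each test in $\mathcal B_t$ its own $\lceil q^{1/4}\rceil$ balls in slab $t$.

Fix a smooth $\theta:\mathbb R^{D-1}\to[0,1]$, supported in the open unit ball, with $\theta(0)=1$. Fix a smooth compactly supported $\chi:\mathbb R^2\to[0,1]$ such that, on the unit square, $\chi(u,a)=0$ for $a\le1/3$ and $\chi(u,a)=1$ for $a\ge2/3$. For an assigned ball $\beta$ in slab $t$ with center $x_\beta$, define

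$$\psi_\beta(u,x,a)=\lambda_t\,\theta\big((x-x_\beta)/\rho_t\big)\,\chi(u,a).$$

The supports are disjoint. So for each integer $n\ge0$, the squared Sobolev norm of order $n$ of $\sum_{\beta\text{ in slab }t}\alpha_\beta\psi_\beta$ is at most $C_n\lambda_t^2\rho_t^{D-1-2n}\sum\alpha_\beta^2$. Interpolating between $n=0$ and $n=\lceil\tau\rceil$ and using (F1),

$$\Big\|\sum_{\beta\text{ in slab }t}\alpha_\beta\psi_\beta\Big\|_{\mathcal K}^2\le C\lambda_t^2\rho_t^{-2(\nu+1)}\sum\alpha_\beta^2=\frac C{C_0^2}\sum\alpha_\beta^2.$$

Choose $C_0^2\ge(\kappa+1)C$. By Cauchy–Schwarz across slabs, Lemma 3 applies to all the $\psi_\beta$ together. With $b_\beta$ the test that owns ball $\beta$, put

$$Q^{(i)}=Z+\sum_\beta\big(2b_\beta(i)-1\big)\,\xi_\beta\psi_\beta.$$

Sign changes preserve the law of $\xi$, so each $Q^{(i)}$ has the law of $f$.

Now let

$$g(u,x,a)=100(2a-1)^2+10(2u-1)(2a-1).\tag{7}$$

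Consider the event on which:

- $\|f-g\|_\infty\le1$;
- $\|\xi_\beta\psi_\beta\|_\infty\le1$ for every $\beta$;
- every test $b$ owns a ball $\beta(b)$ with $\xi_{\beta(b)}\ge1$.

The first condition has a fixed positive probability by (F2). The other two have probability tending to one, since there are polynomially many balls in $q$, all $\lambda_t\le q^{-1/2}$, and each test owns at least $q^{1/4}$ balls. Work on this event, where $\|Z-g\|_\infty\le2$ and $\|Q^{(i)}-g\|_\infty\le3$.

We have $g<15$ for $a\in[1/3,2/3]$ and $g\ge90$ at $a=0$. So no action in the middle third is greedy. Let $Z_-(s)$ and $Z_+(s)$ be the maxima of $Z(s,\cdot)$ over the actions $a\le1/3$ and $a\ge2/3$. By (7), $Z_+-Z_-$ is at most $-16$ at $u=0$ and at least $16$ at $u=1$.

For each test $b$, continuity thus gives a state $s_b=(u_b,x_{\beta(b)})$ with $Z_+(s_b)=Z_-(s_b)$. We take the first eligible ball and the least root. For $b\in\mathcal B_t$,

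$$V^{(i)}(s_b)=Z_-(s_b)+\lambda_t\,\xi_{\beta(b)}\,b(i).\tag{8}$$

Set $c_0=1/\sum_{t=0}^\kappa(4m^2)^t$ and

$$p_j(s_b)=\frac{\Delta\,\omega_j(b)}{\lambda_t\,\xi_{\beta(b)}}\qquad(b\in\mathcal B_t).$$

By Lemma 2, these masses sum to at most $\Delta q^{1/2}\sum_t(4m^2)^t=1$. Put the remaining mass at the origin, where all the $Q^{(i)}$ coincide.

If $p_j(s_b)>0$, then $b(j)=0$. Every greedy action for $Q^{(j)}$ at $s_b$ then has $a\le1/3$, where all the $Q^{(i)}$ equal $Z$. This proves the first claim. By (8), the expectation in the second claim is $\Delta\sum_b\omega_j(b)b(i)$, and Lemma 2 applies. ∎

**Step 3: the earlier stages.**

We construct MDPs $M_i$, $i\in\mathcal C$, with common transitions and optimal values $Q^{(i)}_h$. Stage $H$ comes from Lemma 4. The earlier stages use independent copies $f_h$ of $f$. Rewards are defined by (1).

Let $W$ collect $q$ and all the random objects used. It takes values in a standard Borel space, so it has an injective Borel encoding as a point of $\mathcal S$. This point is the initial state of every $M_i$. The true MDP is $M_I$, where $I$ is uniform on $\mathcal C$ given $W$. The agent thus learns $W$, and with it the transitions, before its first draw.

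We ensure that for each fixed $i$, the functions $Q_1^{(i)},\dots,Q_H^{(i)}$ are independent copies of $f$. The GP hypothesis follows. We also ensure that, on a *good event* for $W$ of probability at least $c$, the conclusions of Lemma 4 hold and

$$\text{the greedy policy of }M_j\text{ produces }s_H\sim p_j,\qquad\sum_{h<H}\|Q_h^{(i)}-Q_h^{(j)}\|_\infty\le\frac2N\tag{9}$$

for all $i,j$. Transitions not specified below lead to the origin.

*Construction for (a).* Identify $\mathcal C$ with $\{0,\dots,N-1\}$ and put $\eta=N^{-3}$. By (F1) and Lemma 3, $f_1=Z_1+\eta\xi a$. With $\Phi$ the standard normal distribution function, define

$$\xi_i=\Phi^{-1}\big((\Phi(\xi)+i/N)\bmod1\big),\qquad Q_1^{(i)}=Z_1+\eta\xi_ia.$$

The $\xi_i$ are almost surely distinct. Each is standard normal and independent of $Z_1$, so $Q_1^{(i)}$ has the law of $f$.

Add to the event of Lemma 4 the conditions $\|f_1+100(2a-1)^2\|_\infty\le1$ and $\eta\max_i|\xi_i|\le1/N$. The first has fixed positive probability. The second fails with probability at most $1/N$, by Markov's inequality.

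On this event, every maximizer $a$ of $Q_1^{(j)}(s,\cdot)$ is interior, so it satisfies $\partial_aZ_1(s,a)=-\eta\xi_j$. This equation determines $j$. Whenever it holds, let the transition from $(s,a)$ be $p_j$. Then (9) holds.

*Construction for (b).* Take the least sufficiently large $q$ with $N\ge12K$. Identify $\mathcal C$ with $\{0,1\}^n$, where $n=\log_2N\le C\log(2K)$. Put $\eta=1/(HN^2)$ and split $f_h=Z_h+\eta\xi_ha$ for $2\le h<H$.

Call stage $h$ *usable* if $\|Z_h-g\|_\infty\le2$. These events are independent, and each has probability at least $c$. At the $t$-th usable stage $h$, for $t\le n$, set

$$Q_h^{(i)}=Z_h+(2i_t-1)\eta\xi_ha.$$

At all other stages before $H$, set $Q_h^{(i)}=f_h$. Given all the $Z_h$, the signs are fixed, so the joint law is the required one.

Add to the event of Lemma 4 the conditions that at least $n$ stages are usable and that $\eta\sum_h|\xi_h|\le1/N$. For $H\ge C\log(2K)$, they hold together with probability at least $1/2$, by Chebyshev's and Markov's inequalities.

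Assign distinct points $x_y$ to the binary strings $y$ of length at most $n$. At stages $2,\dots,H-1$ the state is $(u,x_y)$, where $y$ lists the bits read so far and is initially empty. At each of the first $n$ usable stages, $u$ is the least solution of $Z_h(u,x_y,1)=Z_h(u,x_y,0)$, which exists by (7). At other stages $u=0$.

At the $t$-th usable stage, the greedy action for $M_j$ is $1$ exactly when $(2j_t-1)\xi_h>0$. The action and $W$ therefore determine $j_t$, and the transition appends this bit to $y$. After stage $H-1$ the string is $j$, and the next state is drawn from $p_j$. Again (9) holds.

**Step 4: an episode eliminates only one candidate.**

Fix a good $W$. In episode $k$, the agent follows the greedy policy of some $M_{j_k}$.

Suppose $I=i$ and $j_k=j\ne i$. By Lemma 4, the expected gap at stage $H$ is at least $\Delta/2$. The law of the episode's states and actions does not depend on $i$, because the transitions are common.

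Define the *reference means* to be the mean rewards of $M_j$, with $\Delta$ subtracted at stage $H-1$. Compare them with the mean rewards of $M_i$ along the trajectory, using (1):

- The last rewards agree, by Lemma 4.
- The term $P_{H-1}V_H$ differs from its reference by at most $\Delta/N$, also by Lemma 4.
- Each earlier value function enters at most two rewards, contributing at most $4/N$ in total by (9).

The two vectors of means are thus within $5/N$ in $\ell_1$ distance. With unit Gaussian noise, the two laws of the episode are within $5/N$ in total variation.

Run a second copy of the agent on the reference means of whichever candidate it chooses. This run is independent of $I$, so it chooses $I$ within $k$ episodes with probability at most $k/N$. Couple it with the real run. Until $I$ is chosen, the runs separate with probability at most $5/N$ per episode. Therefore

$$\mathbb P(j_k=I\mid W)\le6k/N.$$

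If $N\ge12k$, the expected regret in episode $k$, averaged over $W$, is at least $cq^{-1/2}$.

In (b) this applies to every $k\le K$, and $q\le CK^{1/\kappa}$, which gives the claim.

For (a), mix the priors over $q=2^\ell$, for all $\ell\ge\ell_0$, with weights proportional to $\ell^{-2}$. The mixture still satisfies the GP hypothesis. Given $k$, take the least $\ell\ge\ell_0$ with $q^\kappa\ge12k$, so that $q\le Ck^{1/\kappa}$. Gaps are nonnegative, and this component alone contributes at least

$$c\,\ell^{-2}q^{-1/2}\ge c/q\ge c\,k^{-1/\kappa}.\qquad∎$$

Step 4 never uses how $j_k$ is chosen. The theorem therefore holds for every agent that commits, for a whole episode, to the optimal policy of one candidate. This includes tempered posteriors and taking the most optimistic of any number of samples.

Posterior sampling does eventually converge, uniformly over priors.

**Theorem 3.** *Under the GP hypothesis, for arbitrary transitions and $K\ge2$,*

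$$\mathrm{BayesRegret}(K)\le CHK(\log K)^{-1/(D+2)}.$$

*Proof.* We may assume $K$ is large. Fix $h$, and put $\varepsilon=(\log K)^{-1/(D+2)}$ and $B=C\sqrt{\log(1/\varepsilon)}$. Consider the pairs $(Q_h,Q_{h+1})$ with both norms $\|\cdot\|_L$ at most $B$. By the standard covering bound for Lipschitz functions, they can be partitioned into $J$ sets of supremum-norm diameter at most $\varepsilon$, where

$$\log J\le C(B/\varepsilon)^{D+1}=o(\log K).$$

Label episode $k$ by the set containing its sample. An episode is unlabelled with probability at most $\varepsilon^2$, so unlabelled episodes contribute at most $C\varepsilon K$ to stage $h$ of (3).

Apply Lemma 1 for every $k\le K$, with $n=K+J$. Suppose label $\gamma$ occurs $n_\gamma$ times in all, last in episode $k$. Replacing each earlier sample with that label by $Q^k$ gives

$$\sum_{l\text{ labelled }\gamma}\delta_{lh}(Q^l)\le2\varepsilon n_\gamma+\Lambda\sqrt{n_\gamma}+|\delta_{kh}(Q^k)|.$$

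Summing over labels and using Cauchy–Schwarz bounds the expectation by $C\varepsilon K+C\Lambda\sqrt{JK}\le C\varepsilon K$. ∎

### 3.3 Demonstrations for posterior sampling

Fan, Chen and Wang give two recommendations. Their theory favors demonstrations drawn from the agent's own visiting distribution. Their pretraining favors various demonstrations that sketch the whole space. In our setting the two behave very differently.

Suppose $n$ demonstration episodes each follow a draw from the agent's posterior. Step 4 treats them like ordinary episodes. Under the prior of Theorem 2(a), the expected regret in episode $k$ is then still at least $c(n+k)^{-1/\kappa}$. Space-filling demonstrations do far better.

**Theorem 4.** *Assume the GP hypothesis, and let $1/\varepsilon\ge2$ be an integer. For each stage and each cell of the side-$\varepsilon$ grid on $\mathcal S\times\mathcal A$, give the agent $\varepsilon^{-2}$ independent transitions from arbitrary fixed points of that cell. Then every episode of posterior sampling has expected regret at most*

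$$CH^2\varepsilon\log(H/\varepsilon).$$

*Proof.* Fix $k$. Label only the demonstrations, by their starting cells. Apply Lemma 1 at every stage with $n=H\varepsilon^{-(D+3)}$.

The average of (4) over the demonstrations in a cell has absolute value at most $2\Lambda\varepsilon$. Also, $Q_h^k-Q_h^*$ varies by at most $C\Lambda\varepsilon$ on the cell. Hence

$$\|Q_h^k-Q_h^*\|_\infty\le\|Q_{h+1}^k-Q_{h+1}^*\|_\infty+C\Lambda\varepsilon.$$

By backward induction, each of these norms is at most $CH\Lambda\varepsilon$. The gap of a greedy action is at most twice that. Summing over stages proves the claim. ∎

## 4 Optimistic Q-learning under the GP Hypothesis

For completeness, we check that the problems in Theorem 2 can be learned efficiently without demonstrations. The argument is that of Jin et al. (2018) and Dong et al. (2019), adapted to unbounded rewards.

**Proposition 5.** *Under the GP hypothesis, for arbitrary transitions, optimistic Q-learning on a grid has Bayesian regret at most*

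$$CH^{3/2}K^{1-\frac1{D+3}}\log(2HK).$$

*Proof.* Use a grid of side $\varepsilon=1/\lceil K^{1/(D+3)}\rceil$, with $J\le\varepsilon^{-(D+1)}$ cells. Put $\Lambda=C\log(2HK)$ and $\varepsilon'=\sqrt{D+1}\,\Lambda\varepsilon$. Keep one estimate $\hat Q_h$ per cell and stage, initially $\Lambda$, and act greedily. On the $t$-th visit, with $\alpha_t=(H+1)/(H+t)$, update

$$\hat Q_h\leftarrow(1-\alpha_t)\hat Q_h+\alpha_t\big(R+\hat V_{h+1}(s')+\varepsilon'+\Lambda\sqrt{H/t}\big).$$

The weights $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$ sum to one over $1\le i\le t$. Lemma 4.1 of Jin et al. states that

$$\frac1{\sqrt t}\le\sum_i\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_i(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

Let $z_i$ be the $i$-th transition from a cell, with next state $s_i'$. By (F3) and Azuma's inequality, except with probability $(2HK)^{-2}$, all $\|Q_h^*\|_L\le\Lambda$ and all $|\sum_i\alpha_t^i\delta_{z_i}(Q^*)|\le\Lambda\sqrt{H/t}$. In a cell visited $t\ge1$ times we then have

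$$0\le(\hat Q_h-Q_h^*)(s,a)-\sum_i\alpha_t^i(\hat V^{[i]}_{h+1}-V_{h+1}^*)(s_i')\le2\varepsilon'+3\Lambda\sqrt{H/t},$$

where $\hat V^{[i]}$ is the estimate used at visit $i$. Backward induction gives $\hat Q\ge Q^*$ throughout.

Let $Y_h$ be the sum over episodes of $(\hat V_h-V_h^*)(s_{kh})$, and let $G_h$ be the sum of the stage-$h$ gaps. Summing the upper bound and regrouping the weights gives

$$Y_h+G_h\le(1+1/H)Y_{h+1}+C\Lambda\big(\varepsilon K+\sqrt{HJK}\big).$$

Since $Y_1\ge0$ and $Y_{H+1}=0$, we obtain $\sum_hG_h\le CH\Lambda(\varepsilon K+\sqrt{HJK})$. ∎

## 5 Conclusions

Under a Matérn hypothesis on $Q^*$ alone, the exponent in the learning time of posterior sampling is at most linear in the dimension for deterministic transitions. For stochastic transitions it can be exponential. Space-filling demonstrations restore a linear exponent, which gives a precise sense in which failed demonstrations help.

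The lower bound has limits. Its transitions are discontinuous and correlated with $Q^*$, and its constants depend on $D$. It concerns exact posterior sampling, rather than the Gaussian approximation computed by the GPPSTD algorithm of Fan, Chen and Wang. It does not cover the squared exponential kernel. Finally, Theorems 2 and 3 leave open whether posterior sampling has any polynomial rate in a fixed large dimension.
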